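# Mistake Bounds from Covering Numbers for Regularized Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension independent covering number bounds for linear functions can be obtained from mistake bounds of online algorithms. We ask how much this method can lose when the regularization condition is arbitrary. For data bounded in $p$-norm with $2\le p\le\infty$, we show that the method can be reversed for every symmetric convex set of weights. One nontrivial covering number, at a single sufficiently large sample size, implies a mistake bound that exceeds this sample size by a factor logarithmic in the inverse margin. We also determine the largest possible ratio of online regret to batch Rademacher complexity. With $n$ rounds in dimension $d$, its order is $\sqrt{\log\min(n,p,\log d)}$, which is exponentially smaller than the standard estimate. A single example shows that both logarithmic factors are necessary. For $p<2$ and large $d$, the largest ratio has order $n^{1/p-1/2}$.

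## 1 Introduction

Consider linear functions $w^Tx$ on data $x\in R^d$ with $\|x\|_p\le1$. A regularization condition confines the weight $w$ to a set $W$, and generalization is then governed by the covering numbers of the resulting family. Zhang [18] bounded these numbers independently of $d$ in several cases, including a norm condition for $2\le p<\infty$ and an entropy condition for $p=\infty$. His $\infty$-norm bounds come from online learning: an algorithm that makes few mistakes describes every weight approximately by the short list of examples on which it errs.

This method needs a suitable algorithm for each $W$, and that algorithm must withstand data chosen adaptively. A covering number only concerns data fixed in advance. It is therefore natural to ask whether some regularization condition has small covering numbers for a reason that no online algorithm can exploit.

For general function families this certainly happens. Thresholds on a line have VC-dimension one and no finite mistake bound [13]. For linear families, online regret is governed by martingale type [16], and James' nonreflexive space of type 2 [11] gives a similar separation. In the positive direction, online and batch complexities have been compared through decoupling and UMD constants of the norms involved [8, 17]. Recently, Bullins et al. [3] showed that the sequential and ordinary fat-shattering dimensions agree up to logarithms for pairs of $\ell_p$ balls. For $p=\infty$, a qualitative equivalence is implicit in the theory of weakly compact operators on spaces of continuous functions (cf. [6], Chapter 15).

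For arbitrary $W$, the best quantitative comparison that we know comes from the smoothness of the $p$-norm, as used in [10, 12]. It bounds the sequential Rademacher average $S_n$ by $C\sqrt{\min(p,2+\ln d)}$ times the worst case batch average $R_n$. For bounded features this is a factor $\sqrt{\ln d}$, which is the very dependence that the entropy condition of [18] was designed to remove.

We find the exact order. Put
$$p_*=\min(p,\,2+\ln d),\qquad \Lambda(u)=1+\ln\min(u,p_*).$$
For all $n$, $d$ and $2\le p\le\infty$, we prove that
$$c\sqrt{\Lambda(n)}\le\sup_W\frac{S_n}{R_n}\le C\sqrt{\Lambda(n)}.\tag{1}$$
In particular, with bounded features, adaptivity of the data never costs more than a factor of order $\sqrt{\ln\ln d}$. We also bound the optimal number of mistakes $M(\epsilon)$ at margin $\epsilon$ by the fat-shattering dimension at a comparable margin:
$$\mathrm{fat}(\epsilon)\le M(\epsilon)\le C\Lambda(a/\epsilon)\Big[\mathrm{fat}(c\epsilon)+\frac{a^2}{\epsilon^2}\ln\frac{ea}{\epsilon}\Big],\tag{2}$$
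where $a$ is the largest value of $w^Tx$. The factor $\Lambda(a/\epsilon)$ is at most $1+\ln(a/\epsilon)$ in every dimension, and its order cannot be reduced.

The proofs turn an adaptive sequence of data into a fixed one. We simulate the adaptive sequence along a random tree with rapidly increasing degrees, and let each coordinate respond to the deepest node at which it has a large deviation. The construction is modeled on superposition codes for broadcast channels [5]. A double logarithm of the dimension also appears in the work of Montgomery-Smith and Talagrand [14] on a different question, the cotype of operators on $\ell_\infty^d$.

Section 2 contains definitions and elementary facts. Section 3 develops the tree construction and proves the upper bounds. Section 4 gives the matching example and treats $p<2$. We close with some remarks in Section 5.

## 2 Batch and online complexity

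### 2.1 Definitions

A *data point* is a vector $x\in R^d$ with $\|x\|_p\le1$. We assume $p\ge2$ except in Section 4.2. The set $W\ne\{0\}$ is compact, convex and symmetric about the origin. We write
$$a=\max_{w\in W}\|w\|_q\quad(1/p+1/q=1),\qquad \|z\|_W=\max_{w\in W}w^Tz.$$
The letters $C$ and $c$ denote positive universal constants, whose values may change between occurrences. Powers of 4 are $1,4,16,\dots$.

**Definition 2.1** *The covering number $\mathcal N_\infty(\epsilon,n)$ is the least $N$ such that, for any $n$ data points, the set $\{(w^Tx_t)_{t\le n}:w\in W\}$ can be covered by $N$ balls of radius $\epsilon$ in $\infty$-norm. We denote by $\mathrm{fat}(\epsilon)$ the largest $n$ for which there are $n$ data points such that every $y\in\{\pm1\}^n$ has a $w\in W$ with $y_tw^Tx_t>\epsilon$ for all $t$.*

We shatter only around the level zero, which makes upper bounds in terms of $\mathrm{fat}$ stronger. Weights realizing different labelings cannot share a ball of radius $\epsilon$, so
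$$\mathcal N_\infty(\epsilon,n)<2^n\quad\text{implies}\quad\mathrm{fat}(\epsilon)<n.\tag{3}$$

**Definition 2.2** *In round $t$, a learner receives a data point $x_t$ and a threshold $\theta_t$, predicts a label, and then sees $y_t\in\{\pm1\}$. It is promised that some $w\in W$ satisfies $y_t(w^Tx_t-\theta_t)\ge\epsilon$ for all $t$. We denote by $M(\epsilon)$ the smallest worst case number of mistakes of a deterministic learner.*

**Definition 2.3** *Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Then $R_n$ is the maximum of $E\|\sum_t\sigma_tx_t\|_W$ over fixed data points, and $S_n$ is the same maximum when $x_t$ may depend on $\sigma_1,\dots,\sigma_{t-1}$.*

The minimax total regret of online linear optimization over $W$ lies between $S_n$ and $2S_n$ [16].

Littlestone's argument [13] shows that $M(\epsilon)$ is the largest depth of a complete binary tree of pairs $(x,\theta)$ in which every path of labels satisfies the promise. Such a tree forces a mistake in every round. Conversely, a learner who always predicts the label leaving the deeper tree reduces this depth with each mistake. Taking $y=\sigma$ and using $E\sigma_t\theta_t=0$, we obtain
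$$M(\epsilon)\ge n\ \Rightarrow\ S_n\ge\epsilon n,\qquad \mathrm{fat}(\epsilon)\ge n\ \Rightarrow\ R_n\ge\epsilon n.\tag{4}$$
It also follows that $\mathrm{fat}(\epsilon)\le M(\epsilon)$.

### 2.2 Elementary facts

We first record the method of [18] for a general $W$.

**Proposition 2.1 ([18])** *For $0<\epsilon\le a$, we have $\ln\mathcal N_\infty(3\epsilon,n)\le M(\epsilon)\ln(1+3na/\epsilon)$.*

*Proof.* Consider the at most $3na/\epsilon$ pairs $(x_t,\theta)$ with $\theta\in\epsilon\mathbb Z\cap[-a,a]$. Given $w$, keep presenting to the optimal learner a pair with $|w^Tx_t-\theta|\ge\epsilon$ on which it would err, until none remains. At most $(1+3na/\epsilon)^{M(\epsilon)}$ histories can arise. If two weights differ by $3\epsilon$ or more at some $x_t$, then some pair has margin $\epsilon$ under both and receives opposite labels. Their histories are therefore different. □

**Lemma 2.1** *Both $R_n$ and $S_n$ are nondecreasing, and for $r\le n$,*
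$$\frac{R_r}{\sqrt r}\le\frac{2R_n}{\sqrt n},\qquad \frac{S_r}{\sqrt r}\le\frac{2S_n}{\sqrt n}.$$
*In particular, $a=R_1\le2R_n/\sqrt n$.*

*Proof.* Appending zero vectors gives monotonicity. Now repeat each of $r$ data points $k=\lfloor n/r\rfloor\ge n/2r$ times. The sign of the sum of the $\sigma_t$ in a block, with ties decided by the first sign in the block, serves as the new random sign. It is independent of the absolute value of that sum, whose mean is at least $\sqrt{k/2}$ by Khintchine's inequality. Jensen's inequality completes the proof. □

The next lemma is a simple explicit variant of known results on polytopes spanned by vertices of the cube [9]. Its proof uses the fourth moment method [1].

**Lemma 2.2** *Let $r\le m$ be powers of 4, with $m\ge4$. There is a set $\Xi(r,m)\subset\{\pm1\}^m$ of size at most $2^rm^4$ whose convex hull contains $\sqrt{r/3m}\,[-1,1]^m$.*

*Proof.* Apply a nontrivial additive character to the values of a random polynomial of degree at most three over the field with $m$ elements. This gives 4-wise independent signs $h_1,\dots,h_m$ on a sample space of size $m^4$. Split the indices into $r$ equal blocks. Let $\Xi$ consist of all vectors obtained from some $h$ by changing the signs of whole blocks. Since $E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}$, every $z\in R^m$ satisfies
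$$\max_{\xi\in\Xi}\xi^Tz\ge\sum_{\text{blocks }I}E\Big|\sum_{t\in I}h_tz_t\Big|\ge\sum_I\frac{\|z_I\|_2}{\sqrt3}\ge\sqrt{\frac r{3m}}\,\|z\|_1.$$
This inequality between support functions is the stated inclusion. □

## 3 Online bounds from batch bounds

We have $\|x\|_p\le\|x\|_{p_*}\le e\|x\|_p$ on $R^d$. Replacing $p$ by $p_*$ thus affects only the constants in the theorems of this section. In the proofs we assume that $p=p_*<\infty$.

### 3.1 Decomposition into chains

The following object describes a succession of increasingly rare events in the coordinates of an adaptive sum.

**Definition 3.1** *A chain of length $L$ consists of:*

- *a filtration $\mathcal F_0\subset\dots\subset\mathcal F_L$ on a finite probability space, with $\mathcal F_0$ trivial;*
- *a martingale $w^1,\dots,w^L$ with values in $W$;*
- *adapted vectors $0\le s^1\le\dots\le s^L$, ordered coordinatewise, with $E\|s^L\|_p^p\le1$;*
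- *levels $r_j=4^{j-1}r_1\le p$, where $r_1$ is a power of 4;*
- *adapted sets $A_j\subset\{1,\dots,d\}$ with $P(i\in A_j\mid\mathcal F_{j-1})\le e^{-2r_j}$ for every $i$.*

*Its value is*
$$V=\sum_{j=1}^L\sqrt{r_j}\,\delta_j,\qquad\text{where}\quad\delta_j=E\sum_{i\in A_j}s_i^j|w_i^j|.$$

**Lemma 3.1** *Let $J,m$ be positive integers and let $r_0\ge1$. Let $\mathcal R$ be the set of powers of 4 in $[r_0,\min(m,p)]$. Let $V^*(r)$ be the supremum of the values of chains with all levels in $[r_0,r]$, or zero if there are none. Then*
$$S_{Jm}\le C\sqrt m\Big(Ja\sqrt{r_0}+JV^*(m)+\sum_{r\in\mathcal R}V^*(r)\Big).$$

*Proof.* Take adaptive data attaining $S_{Jm}$, and let $w=w(\sigma)\in W$ maximize $w^T\sum_t\sigma_tx_t$. Divide time into $J$ windows $I_j$ of length $m$. Let $\mathcal F_j$ be generated by the signs in the first $j$ windows. Put $D^j=\sum_{t\in I_j}\sigma_tx_t$ and $w^j=E[w\mid\mathcal F_j]\in W$. Then
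$$S_{Jm}=\sum_jE\,(w^j)^TD^j.\tag{5}$$

Step 1 (rare coordinates). Define the $\mathcal F_{j-1}$-measurable vector $\rho^j$ by
$$(\rho_i^j)^p=\frac1m\sum_{t\in I_j}E\big[\,|x_{t,i}|^p\mid\mathcal F_{j-1}\big],$$
so that $\|\rho^j\|_p\le1$. For $r\ge2$, the two-point inequality [2] states that
$$\big(\tfrac12|\alpha+\beta|^r+\tfrac12|\alpha-\beta|^r\big)^{2/r}\le\alpha^2+(r-1)\beta^2.$$
Together with the triangle inequality in $L_{r/2}$, it shows that adding the term $\sigma_tx_{t,i}$ increases the squared $L_r$ norm of a partial sum by at most $(r-1)\|x_{t,i}\|_{L_r}^2$. Apply this conditionally on $\mathcal F_{j-1}$ and use Jensen's inequality. We get
$$E\big[\,|D_i^j|^r\mid\mathcal F_{j-1}\big]^{1/r}\le\sqrt{rm}\,\rho_i^j\tag{6}$$
for $2\le r\le p$. For $r=2$ the argument gives the bound $\sqrt m\,\rho^j_i$, so (6) also holds for $r=1$. By Markov's inequality, the sets
$$A_{j,r}=\{i:|D_i^j|>e^2\sqrt{rm}\,\rho_i^j\},\qquad r\in\mathcal R,$$
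satisfy $P(i\in A_{j,r}\mid\mathcal F_{j-1})\le e^{-2r}$.

Step 2 (a pointwise bound). Put $h=\min(m,p)$ and $b_i^j=\max(\rho_i^j,|D_i^j|/\sqrt{hm})$. Then $E\|b^j\|_p^p\le2$. This follows from (6) when $h=p$, and from $\|D^j\|_p\le m$ when $h=m$.

Fix $i$ and $j$. Let $r$ be the least power of 4, not below $r_0$, such that $r>h$ or $i\notin A_{j,r}$. In both cases $|D_i^j|\le e^2\sqrt{rm}\,b_i^j$. By minimality, either $r<4r_0$, or $r/4\in\mathcal R$ and $i\in A_{j,r/4}$. Hence
$$|D_i^j|\le2e^2\sqrt m\;b_i^j\Big(\sqrt{r_0}+\sum_{r\in\mathcal R}\sqrt r\,I(i\in A_{j,r})\Big).$$
Substituting into (5) and using Hölder's inequality gives
$$S_{Jm}\le C\sqrt m\Big(Ja\sqrt{r_0}+\sum_{j\le J}\sum_{r\in\mathcal R}\sqrt r\,E\sum_{i\in A_{j,r}}b_i^j|w_i^j|\Big).\tag{7}$$

Step 3 (diagonals). Partition the pairs $(j,r)$ into maximal diagonals $(j,r),(j+1,4r),(j+2,16r),\dots$. A diagonal has length $L\le1+\log_4p\le p$. Along it, take for $s^1,\dots,s^L$ one half of the running coordinatewise maximum of the vectors $b^j,b^{j+1},\dots$. Then $E\|s^L\|_p^p\le2L/2^p\le1$.

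Each diagonal, preceded by the trivial $\sigma$-field, is thus a chain. Its contribution to the double sum in (7) is at most twice its value. At most $J$ diagonals end at the largest element of $\mathcal R$. The others end in window $J$, at distinct levels. □

### 3.2 A tree code

Fix a chain. Fix also a rooted tree with all leaves at depth $L$ and with $N_j\le e^{r_j}$ nodes at depth $j$. We label the tree at random. The root carries the whole probability space. Each node of depth $j$ independently draws an atom of $\mathcal F_j$ from the conditional distribution given the atom of its parent.

Every non-root node $v$ thereby receives values $w^v,s^v,A_v$. The labels on the path $u_1,\dots,u_L=u$ to a fixed leaf $u$ are distributed as the chain itself.

Assign each coordinate $i\in\bigcup_vA_v$ to a deepest node $v(i)$ with $i\in A_{v(i)}$. For real numbers $\lambda=(\lambda_v)$, define $z(\lambda)\in R^d$ by
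$$z(\lambda)_i=\lambda_{v}\,s_i^{v}\,\mathrm{sign}(w_i^{v}),\qquad v=v(i),$$
with zero in the unassigned coordinates. Define $z^u(\lambda)$ by the same rule, using only the nodes on the path to $u$. Both maps are linear in $\lambda$.

**Lemma 3.2** *For every fixed leaf $u$ and fixed $\lambda$, the following hold, with expectations taken over the labels.*

1. *We have $\|z(\lambda)\|_p\le B\max_v|\lambda_v|$, where $B$ depends only on the labels and $EB\le e$.*
2. *There is a linear form $G$, depending only on the chain, such that $E\,(w^u)^Tz^u(\lambda)=G(\lambda_{u_1},\dots,\lambda_{u_L})$. If $0=\kappa_0\le\kappa_1\le\dots\le\kappa_L$, then*
$$G(\kappa_1,\dots,\kappa_L)\ge\sum_j(\kappa_j-\kappa_{j-1})\delta_j.$$
3. *If $|\lambda_v|\le\kappa_j$ whenever $v$ has depth at most $j$, then*
$$E\,\big|(w^u)^T(z(\lambda)-z^u(\lambda))\big|\le2a\sum_j\kappa_jN_je^{-r_j}.$$

*Proof.* 1. The vectors $s^v$ increase along paths, so we can take $B^p=\sum_{\text{leaves }u}\|s^u\|_p^p$. Then $EB\le N_L^{1/p}\le e^{r_L/p}\le e$.

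2. Only the inequality needs proof. Take $\lambda_{u_j}=\kappa_j$, and let $z^{(j)}$ be the vector built from the first $j$ nodes of the path, with $z^{(0)}=0$. The difference $\Delta^j=z^{(j)}-z^{(j-1)}$ is $\mathcal F_j$-measurable and supported on $A_j$. On that set,
$$\Delta_i^j=\kappa_js_i^j\,\mathrm{sign}(w_i^j)-z_i^{(j-1)},\qquad|z_i^{(j-1)}|\le\kappa_{j-1}s_i^j.$$
By the martingale property, $E(w^L)^T\Delta^j=E(w^j)^T\Delta^j\ge(\kappa_j-\kappa_{j-1})\delta_j$. Now sum over $j$.

3. The two vectors can differ at coordinate $i$ only if $v=v(i)$ is off the path. If $v$ has depth $j$, then no deeper path node contains $i$, so the difference is at most $\kappa_j(s_i^v+s_i^u)$. It therefore suffices to show that each off-path node $v$ of depth $j$ satisfies
$$E\sum_{i\in A_v}|w_i^u|(s_i^v+s_i^u)\le2ae^{-r_j}.\tag{8}$$
Let $E'$ denote expectation given all labels outside the subtree rooted at $v$. This conditioning fixes $w^u$ and $s^u$, and the event $i\in A_v$ still has probability at most $e^{-2r_j}$. The Cauchy–Schwarz inequality, the assumption $p\ge2$, and Hölder's inequality give
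$$E'\sum_{i\in A_v}|w_i^u|(s_i^v+s_i^u)\le e^{-r_j}\sum_i|w_i^u|\big(E'(s_i^v+s_i^u)^p\big)^{1/p}\le ae^{-r_j}\big(E'\|s^v+s^u\|_p^p\big)^{1/p}.$$
The last factor has expectation at most 2, which proves (8). □

### 3.3 Rademacher averages

A single fixed sample collects the values of all the levels of a chain, with no loss depending on its length.

**Lemma 3.3** *A chain with top level $n=r_L$ has value $V\le CR_n/\sqrt n$.*

*Proof.* For each $j$, split $\{1,\dots,n\}$ into $r_j$ consecutive equal blocks. Give every node of depth $j-1$ one child $v$ for each vector $\xi^v\in\{\pm1\}^n$ that is constant on these blocks. Then $N_j\le2^{4r_j/3}\le e^{0.93r_j}$. Label this tree as in Section 3.2 and put $x_t=z((\xi_t^v)_v)$. We have $\|x_t\|_p\le B$, and
$$\sum_t\sigma_tx_t=z(\lambda),\qquad\text{where }\lambda_v=\sigma^T\xi^v.$$

Let $Y_j$ be the sum of the absolute values of the $r_j$ block sums of $\sigma$. The partitions are nested, so $Y_1\le\dots\le Y_L$, and $|\lambda_v|\le Y_j$ for all nodes of depth at most $j$. Following the signs of the block sums leads to a leaf $u$ with $\lambda_{u_j}=Y_j$ for every $j$. This leaf depends on $\sigma$ but not on the labels. Applying Lemma 3.2 for each $\sigma$ and averaging, we get
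$$eR_n\ge E\,(w^u)^Tz(\lambda)\ge G(EY_1,\dots,EY_L)-2a\sum_je^{-0.07r_j}EY_j.$$
By Khintchine's inequality, $\sqrt{nr_j/2}\le EY_j\le\sqrt{nr_j}$. With $Y_0=0$, this gives $EY_j-EY_{j-1}\ge\sqrt{nr_j}/5$. Hence $eR_n\ge\sqrt n\,V/5-Ca\sqrt n$. Finally, $a\sqrt n\le2R_n$ by Lemma 2.1. □

**Theorem 3.1** *Let $2\le p\le\infty$. For every $W$ and all positive integers $J,m$,*
$$S_{Jm}\le C\Big(JR_m+\sum_r\sqrt{m/r}\;R_r\Big),$$
*where $r$ runs over the powers of 4 not exceeding $\min(m,p_*)$.*

*Proof.* Lemmas 3.3 and 2.1 give $V^*(r)\le CR_r/\sqrt r$ for every positive integer $r$, and also $a\sqrt m\le2R_m$. Insert these bounds into Lemma 3.1 with $r_0=1$. □

**Corollary 3.1** *Let $2\le p\le\infty$. For every $W$:*

1. *$S_n\le C\sqrt{\Lambda(n)}\,R_n$ for all $n$.*
2. *If $0<\epsilon\le a$ and $R_m\le c\epsilon m$, then $M(\epsilon)\le C\Lambda(a/\epsilon)\,m$.*
3. *If $R_n\le An^\theta$ for all $n$, where $\theta>1/2$, then $S_n\le C_\theta An^\theta$ for all $n$, with $C_\theta$ depending only on $\theta$.*

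*Proof.* 1. Take $J=\lfloor\Lambda(n)\rfloor\le n$ and $m=\lceil n/J\rceil$. The sum in Theorem 3.1 has at most $2J$ terms, each at most $2R_m$. By Lemma 2.1,
$$S_n\le CJR_m\le CJ\sqrt{m/n}\,R_n\le C\sqrt J\,R_n.$$

2. Put $\eta=c\epsilon$. Each term of the sum is at most $\min(a\sqrt{mr},2\eta m)$. The terms with $r<\eta^2m/a^2$ add up to at most $2\eta m$, and there are at most $C\Lambda(a/\eta)$ others. With $J=\lceil\Lambda(a/\eta)\rceil$ we obtain $S_{Jm}\le C\eta Jm$, where $C$ does not depend on $c$. For small enough $c$ this is less than $\epsilon Jm$, and (4) gives $M(\epsilon)<Jm$.

3. Take $J=1$ and sum a geometric series. □

### 3.4 Covering numbers

Corollary 3.1 could be combined with an entropy integral, but this would involve many scales and further logarithms. Instead we use the tree code to produce a shattered set directly.

**Lemma 3.4** *Let $m\ge4$ be a power of 4 with $\mathrm{fat}(\eta)<m/2$. Every chain with levels in $[200\ln m,\,m]$ has value $V\le C(\eta\sqrt m+a)$.*

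*Proof.* Build a tree in which every node of depth $j-1$ has one child $v$ for each $\xi^v\in\Xi(r_j,m)$. Take $m^6$ copies of this tree and identify their roots. Since $r_j\ge200j\ln m$,
$$N_je^{-r_j}\le m^{10j}e^{-0.07r_j}\le m^{-4j}.$$
Label the resulting tree, and put $\lambda^t=(\xi_t^v)_v$ and $x_t=z(\lambda^t)$. Let $\beta_j=\sqrt{r_j/3m}$ and $\gamma=G(\beta_1,\dots,\beta_L)$. Part 2 of Lemma 3.2 gives $\gamma\ge V/\sqrt{12m}$.

For $y\in\{\pm1\}^m$, use Lemma 2.2 to choose distributions $\pi_j$ on $\Xi(r_j,m)$ with means $\beta_jy$. Draw a leaf $u$ by choosing a copy uniformly and then descending according to $\pi_1,\dots,\pi_L$. Let $w_y=E_uw^u$, where the average is over this leaf only. By convexity $w_y\in W$, and
$$w_y^Tx_t=E_u(w^u)^Tz^u(\lambda^t)+E_u(w^u)^T\big(z(\lambda^t)-z^u(\lambda^t)\big).$$

As a function of the labels, the first term is an average of $m^6$ independent variables, one for each copy. Each has mean $y_t\gamma$ by the linearity of $G$. Each has second moment at most $a^2$, because $|(w^u)^Tz^u(\lambda^t)|\le a\|s^u\|_p$. By part 3 of Lemma 3.2, the second term has mean absolute value at most $3am^{-4}$. Thus $E|w_y^Tx_t-y_t\gamma|\le2am^{-3}$, and for uniform $y$,
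$$E\,E_y\max_t|w_y^Tx_t-y_t\gamma|\le2am^{-2}.$$

By Markov's inequality, some labeling has both $B\le3e$ and $E_y\max_t|w_y^Tx_t-y_t\gamma|\le6am^{-2}$. For this labeling the vectors $x_t/3e$ are data points. At least $2^{m-1}$ sign vectors are realized on them with margin at least $(\gamma-12am^{-2})/3e$.

Since $2^{m-1}>\sum_{k<m/2}\binom mk$, Sauer's lemma [15] provides $m/2$ of these points on which all labelings are realized with this margin. By assumption the margin is then at most $\eta$. Hence $\gamma\le3e\eta+12am^{-2}$, and the lemma follows. □

**Theorem 3.2** *Let $2\le p\le\infty$. For every $W$ and $0<\epsilon\le a$,*
$$M(\epsilon)\le C\Lambda(a/\epsilon)\Big[\mathrm{fat}(c\epsilon)+\frac{a^2}{\epsilon^2}\ln\frac{ea}\epsilon\Big].$$

*Proof.* Let $0<\eta\le a$. Choose a power of 4, $m\ge4$, such that $m>2\,\mathrm{fat}(\eta)$ and $r_0:=\eta^2m/a^2\ge200\ln m$. This is possible with
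$$m\le C\big[\mathrm{fat}(\eta)+(a/\eta)^2\ln(ea/\eta)\big].$$
Apply Lemma 3.1 with this $r_0$ and with $J=1+|\mathcal R|\le C\Lambda(a/\eta)$. We have $a\le a\sqrt{r_0}=\eta\sqrt m$, so Lemma 3.4 gives $V^*(m)\le C\eta\sqrt m$. Therefore $S_{Jm}\le C\eta Jm$. Taking $\eta=c\epsilon$ with $c$ small, we conclude from (4) that $M(\epsilon)<Jm$. □

Combining this theorem with (3) and Proposition 2.1 answers the question of the introduction.

**Corollary 3.2** *Let $2\le p\le\infty$ and $0<\epsilon\le a$. Suppose that $\mathcal N_\infty(c\epsilon,n_0)<2^{n_0}$ for one integer $n_0\ge(a/\epsilon)^2\ln(ea/\epsilon)$. Then $M(\epsilon)\le C\Lambda(a/\epsilon)\,n_0$. Consequently, for every $n$,*
$$\ln\mathcal N_\infty(3\epsilon,n)\le C\Lambda(a/\epsilon)\,n_0\ln(1+3na/\epsilon).$$

## 4 Lower bounds

### 4.1 The logarithmic factors are necessary

The tree code uses levels that increase with time. In the following example an adaptive sequence visits the levels in decreasing order, and fixed data cannot imitate it.

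**Theorem 4.1** *Let $p=\infty$ and let $K\ge1$ be an integer. Put $m=16^K$ and $\epsilon=2^{-K}/\sqrt{12}$. There is a set $W$ with $\ln d\le7m^2$ and $1/2\le a\le1$ such that*
$$M(\epsilon)\ge Km,\qquad\text{while}\qquad R_n\le C2^K\sqrt n\quad\text{for all }n.$$

*Proof.* Step 1 (construction). For $k=1,\dots,K$, let $r_k=4^{K+k}$, $\Xi_k=\Xi(r_k,m)$ and $Q_k=2^{3r_k+1}$. Note that $r_K=m$ and $m^{4K}=2^{16K^2}\le2^{r_1}$. Hence
$$(m+1)^{K-k}\prod_{l\le k}|\Xi_l|\le m^{4K}2^{4r_k/3}\le Q_k/2.\tag{9}$$
In particular, the set $T=\Xi_1\times\dots\times\Xi_K$ can be identified with a subset of $\mathbb F_2^{3m}$. Let $H_k$ be the set of linear maps from $\mathbb F_2^{3m}$ to $\mathbb F_2^{3r_k+1}$. This is a universal hash family [4]: distinct $\tau,\tau'\in T$ have $h\tau=h\tau'$ for exactly a fraction $1/Q_k$ of the maps $h\in H_k$.

The coordinates are the triples $(k,h,\omega)$ with $h\in H_k$ and $\omega\in\mathbb F_2^{3r_k+1}$. Their number is $d\le K2^{(3m+1)^2}\le e^{7m^2}$. Let $\nu_{\tau,k}$ be the uniform probability vector on $\{(k,h,h\tau):h\in H_k\}$. Define $W$ as the convex hull of the vectors $\pm w_\tau$, where
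$$w_\tau=\sum_{k=1}^K2^{-k}\nu_{\tau,k},\qquad\tau\in T.$$
Then $a=1-2^{-K}$.

Step 2 (adaptive data). We proceed in stages $k=K,K-1,\dots,1$ of $m$ rounds each, with all thresholds zero. Suppose that stage $k$ receives the labels $y\in\{\pm1\}^m$. At its end we choose a distribution $\pi_k$ on $\Xi_k$ with mean $\sqrt{r_k/3m}\,y$. By Lemma 2.2 and Carathéodory's theorem, it can be supported on at most $m+1$ points.

The data of stage $k$ are defined from the earlier stages as follows. Let
$$T_k=\{\tau\in T:\tau_l\in\mathrm{supp}\,\pi_l\text{ for all }l>k\}.$$
By (9), $|T_k|\le Q_k/2$. Hence for each $\tau\in T_k$, a fraction $f_\tau\ge1/2$ of the maps $h\in H_k$ separate $\tau$ from all other elements of $T_k$. For these $\tau$ and $h$, give the $t$-th point of the stage the value $\tau_{k,t}/(2f_\tau)$ at coordinate $(k,h,h\tau)$. Set its other coordinates to zero. Then $\|x_t\|_\infty\le1$, and
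$$w_\tau^Tx_t=2^{-k-1}\tau_{k,t}\qquad\text{for all }\tau\in T_k.$$

After the last stage, let $w$ be the mean of $w_\tau$ under $\pi_1\times\dots\times\pi_K$. This distribution is supported in every $T_k$. In round $t$ of stage $k$ we therefore have
$$w^Tx_t=2^{-k-1}\sqrt{r_k/3m}\;y_t=\epsilon y_t.$$
The labels were arbitrary, so $M(\epsilon)\ge Km$.

Step 3 (fixed data). Let $x_1,\dots,x_n$ be data points. Let $\bar x_{t,k}$ be the average of $x_t$ over the coordinates $(k,\cdot,\cdot)$, and put
$$g_{\tau,k}=(\nu_{\tau,k}^Tx_t-\bar x_{t,k})_{t\le n},\qquad g_\tau=\sum_k2^{-k}g_{\tau,k}.$$
Under the uniform distribution of $(h,\omega)$, the functions $Q_kI(\omega=h\tau)-1$ for $\tau\in T$ are orthogonal, with squared norm $Q_k-1$. The entries of $g_{\tau,k}$ are their inner products with the $x_t$. Bessel's inequality yields
$$\sum_\tau\|g_{\tau,k}\|_2^2\le nQ_k.$$
Also $\|g_{\tau,k}\|_2\le2\sqrt n$.

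If $\|g_\tau\|_2>3\cdot2^{-j}\sqrt n$, then $\|\sum_{k\le j}2^{-k}g_{\tau,k}\|_2>2^{-j}\sqrt n$. By convexity, the squares of the latter norms sum over $\tau$ to at most $nQ_j$. So this happens for at most $4^jQ_j$ elements $\tau$.

Put $\tau$ into the class $U_j$ for the first $j<K$ at which it happens, and into $U_K$ if there is no such $j$. Then $|U_j|\le4^jQ_j\le e^{3r_j}$, and $\|g_\tau\|_2\le6\cdot2^{-j}\sqrt n$ on $U_j$. Hoeffding's inequality gives
$$P\Big(\max_\tau|\sigma^Tg_\tau|>\zeta\,2^K\sqrt n\Big)\le2\sum_j\exp\big(r_j(3-\zeta^2/72)\big).$$
Integrating over $\zeta\ge21$, we find that $E\max_\tau|\sigma^Tg_\tau|\le C2^K\sqrt n$. The subtracted averages do not depend on $\tau$, and contribute at most $\sqrt n$. □

In this example $\Lambda(a/\epsilon)$ has order $K$. For any fixed $c>0$, we have $R_n<c\epsilon n$ as soon as $n\ge Cm/c^2$. By (4), the bracket in Theorem 3.2 is then $O(m)$, while $M(\epsilon)\ge Km$. Thus the factor $\Lambda(a/\epsilon)$ has the right order, both in Theorem 3.2 and in part 2 of Corollary 3.1. The same example completes the proof of (1).

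**Corollary 4.1** *For all $n$, $d$ and $2\le p\le\infty$, there is a set $W\subset R^d$ with $S_n\ge c\sqrt{\Lambda(n)}\,R_n$.*

*Proof.* Take the largest $K\ge1$ with $7\cdot256^K\le\min(n,p,\ln d)$. If there is none, then $\Lambda(n)\le C$ and any $W$ will do. Otherwise $K\ge c\Lambda(n)$, and the example of Theorem 4.1 fits into $R^d$. On its coordinates we have $\|x\|_\infty\le\|x\|_p\le e\|x\|_\infty$. Therefore $R_n\le C2^K\sqrt n$, and $S_{Km}\ge\epsilon Km/e$ by (4). Since $Km\le n$, Lemma 2.1 gives
$$S_n\ge c\,\epsilon\sqrt{Kmn}\ge c\sqrt K\,2^K\sqrt n.\qquad\square$$

### 4.2 Data norms with $p<2$

The range $p\ge2$ in the $\infty$-norm bounds of [18] is also the exact range in which the loss is logarithmic. The next result extends the classical separation for $p=1$.

**Theorem 4.2** *If $1\le p<2$ and $d\ge2^n$, then $cn^{1/p-1/2}\le\sup_WS_n/R_n\le2n^{1/p-1/2}$.*

*Proof.* For $p\le2$ we have $\frac12|\alpha+\beta|^p+\frac12|\alpha-\beta|^p\le|\alpha|^p+|\beta|^p$. Hence $E\|\sum_t\sigma_tx_t\|_p^p\le n$ for adaptive data, and $S_n\le an^{1/p}$. Lemma 2.1, whose proof is valid for all $p$, now gives the upper bound.

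For the lower bound, index the coordinates by the sign sequences of length less than $n$. Let $W$ be the convex hull of the vectors $\pm w_y$, where $w_y=\sum_ty_te_{(y_1,\dots,y_{t-1})}$ for $y\in\{\pm1\}^n$. The data $x_t=e_{(\sigma_1,\dots,\sigma_{t-1})}$ show that $S_n\ge n$.

Split each fixed data point as $x'+x''$, where $x'$ contains the $n$ entries of largest absolute value. Then $\|x'\|_1\le n^{1-1/p}$ and $\|x''\|_2\le n^{1/2-1/p}$. Since $\|w_y\|_2=\sqrt n$, the parts $x''$ contribute at most $n^{3/2-1/p}$ to $R_n$.

By convexity, the parts $x'$ contribute at most $n^{1-1/p}$ times the largest Rademacher average on signed basis vectors. The sets $\{i:w_{y,i}=1\}$ have VC-dimension at most one: if two coordinates lie in one such set, then every such set containing the deeper coordinate contains the other. The same holds for the value $-1$. A class of VC-dimension at most one has Rademacher average at most $C\sqrt n$ [7]. Hence $R_n\le Cn^{3/2-1/p}$. □

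## 5 Discussions

For $p\ge2$, deriving covering numbers from mistake bounds is nearly lossless under every symmetric convex regularization condition, apart from the additive term in (2). Two features of the $p$-norm are responsible. Each coordinate of an adaptive sum has Gaussian moment growth up to order $p$, and the coordinatewise maximum of $e^p$ vectors costs only a constant factor in norm. The tree code works because these two ranges coincide.

The upper bounds extend to data of the form $\Gamma x$ with $\|x\|_p\le1$ and a fixed matrix $\Gamma$, by replacing $W$ with $\Gamma^TW$. This covers the damping conditions of [18], and also data in a zonotope.

Two questions remain open. First, we have not determined the best additive term in Theorem 3.2. Some such term is needed: for $W=[-1,1]$ we have $\mathrm{fat}(\epsilon)\le1$ and $\Lambda\le2$, while $M(\epsilon)$ grows like $\ln(1/\epsilon)$. Second, our arguments prove that a good online learner exists, but do not make it efficient. It would be useful to construct such a learner directly from a description of $W$.
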